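\documentclass[12pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A-stabilization of a fixed point and the roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A.~Solyanik proved that the multipliers of the fixed points which can be
stabilized by averaging with $n$ complex weights form the image of the open
unit disk under the map $1-(1-z)^n$. His proof rests on the
Grace--Walsh--Szeg\H{o} theorem. We give a proof of a few lines in which this
theorem is replaced by the orthogonality of the $n$-th roots of unity.
\end{abstract}

\maketitle

\section{Introduction}

Stabilization of unstable cycles by a delayed feedback was studied by
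D.~Dmitrishin, A.~Stokolos and their coauthors (see \cite{dkks},
\cite{dhks}). In \cite{sol} A.~Solyanik carried the question over to
\textit{complex} systems and \textit{complex} weights, and found exactly which
fixed points can be stabilized by a control of a given length
(\cite{sol}, Theorem 1). The subject of this note is a simple and
self-contained proof of his theorem.

\subsection{A-stabilization of a fixed point}

Let $s\in\mathbb{C}$ be a fixed point of a holomorphic map $f$, with
\textit{multiplier} $\mu=f'(s)$. A good example to keep in mind is $f(z)=z^2$
and $s=1$, where $\mu=2$ and nearby orbits run away from $s$.

To bring them back we give the system a memory. Take complex weights
$\langle a\rangle=\{a_1,\dots,a_n\}$ with $a_1+\dots+a_n=1$ and replace the
iteration of $f$ by the process
$$
z_m=a_1f(z_{m-1})+a_2f(z_{m-2})+\dots+a_nf(z_{m-n}).
$$
Its linearization at $s$ has the characteristic polynomial
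\begin{equation}
\label{chi}
\chi(z)=z^n-\mu p(z),\qquad\text{where}\qquad
p(z)=a_1z^{n-1}+a_2z^{n-2}+\dots+a_n .
\end{equation}
As in \cite{sol}, we say that $\langle a\rangle$ \textit{stabilizes} the fixed
point if all roots of $\chi$ belong to the disk $\Delta=\{z:|z|<1\}$.

\subsection{The stabilization domain}

Let $\mathcal{P}_n$ be the set of complex polynomials $p$ of degree at most
$n-1$ with $p(1)=1$. The \textit{stabilization domain} $S_n$ consists of those
$\mu\in\mathbb{C}$ for which some $p\in\mathcal{P}_n$ puts all roots of $\chi$
in $\Delta$. Solyanik's theorem says that
$$
S_n=u_n(\Delta),\qquad\text{where}\qquad u_n(z)=1-(1-z)^n .
$$

One inclusion is an explicit formula. For the other, note that if
$\zeta_1,\dots,\zeta_n$ are the roots of $\chi$, then
$1-\mu=(1-\zeta_1)\cdots(1-\zeta_n)$. So the whole difficulty is to find, for
given $\zeta_1,\dots,\zeta_n\in\Delta$, \textit{one} point $\zeta\in\Delta$
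with
\begin{equation}
\label{coinc}
(1-\zeta)^n=(1-\zeta_1)(1-\zeta_2)\cdots(1-\zeta_n).
\end{equation}

\subsection{Three approaches}

The first approach, taken in \cite{sol}, is to quote the
Grace--Walsh--Szeg\H{o} coincidence theorem \cite{walsh}, which contains
(\ref{coinc}) as a special case. The work is then done inside that theorem,
by the theory of apolar polynomials or by symmetrization (see \cite{bb},
Section 2).

The second approach is classical in Geometric Function Theory and uses the
convexity of the image of $\Delta$ under $\log(1-z)$ (cf.\ A.~Marx
\cite{marx}). One writes the disk $1-\Delta$ in polar coordinates, singles out
the $n$-th root whose argument is the mean of the principal arguments of the
factors, checks that $\log\cos\theta$ is concave, and applies Jensen's
inequality.

The third approach is the one of this note. We read the $n$ factors in
(\ref{coinc}), divided by any $n$-th root of their product, as the consecutive
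ratios of a \textit{periodic sequence}, and expand this sequence in roots of
unity. The outcome is an identity:
\textbf{\textit{a weighted mean of the numbers $|\zeta_j|^2$ equals a weighted
mean of $|\zeta|^2$ over the $n$ solutions of \textup{(\ref{coinc})}.}}
Hence one of the solutions lies in $\Delta$.

The second approach is also short, and our gain over it is in the tools rather
than in the number of lines. We need no polar coordinates, no choice of a
branch, no convexity and no inequality between means. The only auxiliary fact
is the sum of a finite geometric progression, and the only estimate is that
$|\zeta x|<|x|$ for $\zeta\in\Delta$ and $x\ne0$. For this reason the proof
applies equally to disks $|z|<r$ with $r>1$, on which $\log(1-z)$ is not
defined.

The ingredients have their own history. In matrix language (see Appendix) our
estimate is the one behind the Bauer--Fike theorem \cite{bf} for normal
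matrices. The closest work known to us is that of D.~Ruelle (\cite{ruelle},
Proposition 8), who used this estimate to construct determinants with the
property of Grace's theorem. Rescaling a cyclic matrix to equalize its weights,
and then diagonalizing it by roots of unity, is the device used by M.~Arcak and
E.~Sontag \cite{as} for the secant criterion of stability. What we add is the
observation that these ideas give (\ref{coinc}) at once. No result of the
papers just cited is used in the proofs.

Section \ref{sec_S} contains the proof. In Sections \ref{sec_simple} and
\ref{sec_dual} we recover from it the best rate of stabilization and the
values common to the ranges of all normalized polynomials of degree at most
$n$.

\section{The set $S_n$}
\label{sec_S}

Throughout, $\omega$ runs over the $n$ roots of the equation $\omega^n=1$. Any
$n$ complex numbers $y_1,\dots,y_n$ can be written as
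$y_j=\sum_\omega b_\omega\omega^j$, and then
\begin{equation}
\label{pars}
\frac1n\sum_{j=1}^n|y_j|^2=\sum_\omega|b_\omega|^2 .
\end{equation}
This is the finite Parseval identity (see Appendix for the proof).

\begin{theorem}[Solyanik]
\label{main}
$S_n=u_n(\Delta)$ for every $n\geq1$.
\end{theorem}

\begin{proof}
Let $\mu\in S_n$, so that $z^n-\mu p(z)=(z-\zeta_1)\cdots(z-\zeta_n)$ with
$p\in\mathcal{P}_n$ and all $\zeta_j\in\Delta$. Take any $w$ with $w^n=1-\mu$.
Putting $z=1$ we get $w^n=(1-\zeta_1)\cdots(1-\zeta_n)\neq0$. Therefore the
rule
\begin{equation}
\label{rec}
x_1=1,\qquad wx_{j+1}=(1-\zeta_j)x_j\qquad(j=1,\dots,n)
\end{equation}
gives $x_{n+1}=x_1$, and the expansion $x_j=\sum_\omega c_\omega\omega^j$ of
$x_1,\dots,x_n$ holds for $j=n+1$ as well. Hence
$$
\zeta_jx_j=x_j-wx_{j+1}=\sum_\omega(1-w\omega)c_\omega\omega^j
\qquad(j=1,\dots,n).
$$
Applying (\ref{pars}) twice we obtain
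\begin{equation}
\label{key}
\sum_\omega|1-w\omega|^2|c_\omega|^2=\frac1n\sum_{j=1}^n|\zeta_jx_j|^2
<\frac1n\sum_{j=1}^n|x_j|^2=\sum_\omega|c_\omega|^2 .
\end{equation}
So at least one of the points $\zeta=1-w\omega$ lies in $\Delta$, and for this
point $u_n(\zeta)=1-w^n=\mu$.

Conversely, let $\mu=u_n(\zeta)$ with $\zeta\in\Delta$. If $\mu=0$, take
$p(z)=z^{n-1}$, which gives $\chi(z)=z^n$. Otherwise take, as in \cite{sol},
\begin{equation}
\label{simplest}
p(z)=\frac{z^n-(z-\zeta)^n}{\mu}.
\end{equation}
Then $p\in\mathcal{P}_n$ and $\chi(z)=(z-\zeta)^n$. In both cases
$\mu\in S_n$.
\end{proof}

\begin{remark}
In the introduction of \cite{sol} the weights are also required to satisfy
$a_1\neq0$. Our proof covers this convention too. Its first half makes no
assumption on $a_1$, and in its second half either $a_1=1$ or
$a_1=n\zeta/\mu$. The latter is not zero, since $\mu\neq0$ forces
$\zeta\neq0$.
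\end{remark}

\begin{remark}
For $n=2$ the proof is just the parallelogram law. Indeed, in this case
(\ref{rec}) says that
$$
\zeta_1x_1+\zeta_2x_2=(1-w)(x_1+x_2),\qquad
\zeta_1x_1-\zeta_2x_2=(1+w)(x_1-x_2),
$$
and if both sides of a parallelogram become shorter, then so does one of its
diagonals.
\end{remark}

The shape of $S_n$ is now easy to read off. Put
$$
r_n(\mu)=\min\{|\zeta|: u_n(\zeta)=\mu\},
$$
so that $\mu\in S_n$ if and only if $r_n(\mu)<1$. Write
$1-\mu=\rho e^{i\varphi}$ with $\rho\geq0$ and $|\varphi|\leq\pi$. No $n$-th
root of $1-\mu$ is closer to $1$ than $\rho^{1/n}e^{i\varphi/n}$, and hence
\begin{equation}
\label{rn}
r_n(\mu)^2=1-2\rho^{1/n}\cos\frac{\varphi}{n}+\rho^{2/n}.
\end{equation}
Thus $\mu\in S_n$ if and only if
$$
0<\rho^{1/n}<2\cos\frac{\varphi}{n}.
$$
This is the description of $S_n$ by a \textit{sinusoidal spiral} given in
\cite{sol}. The curve is a cardioid for $n=2$ and Cayley's sextic for $n=3$.

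\section{The simplest polynomials and the best rate}
\label{sec_simple}

The polynomials (\ref{simplest}) are called \textit{the simplest} in
\cite{sol}. The rate of convergence of the linearized process is governed by
the largest modulus of a root of $\chi$, and our identity shows that a suitable
simplest polynomial is also \textit{the fastest}. This fact is a special case
of a theorem of V.~Blondel, M.~G\"urb\"uzbalaban, A.~Megretski and M.~Overton
\cite{bgmo}. For real $\mu\leq1$ see also Y.~Arjevani (\cite{arj},
Section 4.1).

\begin{corollary}
\label{rate}
Let $\mu\in\mathbb{C}$. For every $p\in\mathcal{P}_n$ the polynomial $\chi$ has
a root of modulus at least $r_n(\mu)$, and for some $p\in\mathcal{P}_n$ all its
roots have modulus $r_n(\mu)$.
\end{corollary}

\begin{proof}
If $\mu=1$, then $\chi(1)=0$ and $r_n(\mu)=1$. If $\mu\neq1$, then $w\neq0$,
and the two equalities in (\ref{key}) hold wherever the roots $\zeta_j$ lie.
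Since $u_n(1-w\omega)=\mu$ for each $\omega$, they give
$$
r_n(\mu)^2\sum_\omega|c_\omega|^2\leq\frac1n\sum_{j=1}^n|\zeta_jx_j|^2
\leq\max_j|\zeta_j|^2\sum_\omega|c_\omega|^2 .
$$
The last sum is positive because $x_1=1$, and the first statement follows. For
the second, use (\ref{simplest}) with a solution $\zeta$ of $u_n(\zeta)=\mu$ of
the least modulus, or $p(z)=z^{n-1}$ if $\mu=0$.
\end{proof}

Let us apply this to the two examples of \cite{sol}.

\begin{example}
For $f(z)=z^2$ and $s=1$ we have $\mu=2$, and (\ref{rn}) gives
$r_n(2)=2\sin\frac{\pi}{2n}$. Since $r_3(2)=1$, three weights are not enough.
Four complex weights are enough, and the best rate they can give is
$r_4(2)=\sqrt{2-\sqrt2}$.
\end{example}

\begin{example}
For $f(z)=z^2-2$ and $s=-1$ we have $\mu=-2$ and $r_n(-2)=3^{1/n}-1$. Here two
weights are enough. Formula (\ref{simplest}) with $\zeta=1-\sqrt3$ gives
$a_1=\sqrt3-1$ and $a_2=2-\sqrt3$, and no pair of weights has a better rate.
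\end{example}

\section{On the ranges of polynomials}
\label{sec_dual}

Let $\mathcal{Q}_n$ be the set of complex polynomials $q$ of degree at most $n$
with $q(0)=0$ and $q(1)=1$. Reversing the order of the coefficients (the
\textit{$p/q$ duality} of \cite{sol}) turns Theorem \ref{main} into the
following covering theorem, which is also due to Solyanik.

\begin{corollary}
A point $v\neq0$ belongs to $q(\bar{\Delta})$ for every $q\in\mathcal{Q}_n$ if
and only if $1/v\notin u_n(\Delta)$.
\end{corollary}

\begin{proof}
The formula $q(z)=z^np(1/z)$ is a bijection from $\mathcal{P}_n$ onto
$\mathcal{Q}_n$. Put $\mu=1/v$ and let $\zeta_1,\dots,\zeta_n$ be the roots of
$\chi$. Then
$$
1-\mu q(z)=z^n\chi(1/z)=(1-\zeta_1z)\cdots(1-\zeta_nz).
$$
So $q$ omits $v$ in $\bar{\Delta}$ exactly when all $\zeta_j$ lie in $\Delta$.
Such a $q$ exists if and only if $\mu\in S_n$, and it remains to apply
Theorem \ref{main}.
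\end{proof}

\section{Appendix}

\subsection{Orthogonality of the roots of unity}

If $\eta^n=1$ and $\eta\neq1$, then
$\eta+\eta^2+\dots+\eta^n=\eta(\eta^n-1)/(\eta-1)=0$. Taking for $\eta$ the
quotient of two different $n$-th roots of unity, we see that the $n$ vectors
$(\omega,\omega^2,\dots,\omega^n)$ form an orthonormal basis of $\mathbb{C}^n$
for the scalar product $\frac1n\sum_j x_j\bar{y}_j$. Identity (\ref{pars}) is
the theorem of Pythagoras in this basis.

\subsection{The matrix form of the proof}

This subsection only explains the link with \cite{bf} and \cite{ruelle}. Let
$C$ be the cyclic shift of $\mathbb{C}^n$, $(Cx)_j=x_{j+1}$, and let $Z$ be the
diagonal matrix with entries $\zeta_1,\dots,\zeta_n$. Then (\ref{rec}) reads
$$
(I-wC)x=Zx .
$$
The matrix $I-wC$ is normal, and its eigenvalues $1-w\omega$ are the solutions
of $u_n(\zeta)=\mu$. It shortens the vector $x$, because $Z$ does, and a normal
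matrix which shortens some vector has an eigenvalue in $\Delta$.

\end{document}
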